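\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\Ha}{\mathcal{H}^{d-1}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\Ba}{\mathsf{B}}
\newcommand{\Ho}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\begin{center}
{\Large\bf Decision Theory and Surface Large Deviations for Tests Between Coexisting Phases: The Neyman-Pearson, Min-Max and Bayesian Exponents}

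\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We test the plus phase of the Ising model against the minus phase, observing the spins in a window $nW$. These two Gibbs measures are mutually singular but have the same local conditional probabilities, so every error exponent given by Thermodynamic Formalism vanishes. We find the optimal exponents at the scale $n^{d-1}$, among all tests, in every dimension $d\ge2$, at every subcritical temperature and for every Lipschitz window. The exponent in Stein's Lemma, and the relative entropy of the two phases, equal the least surface energy of a set enclosing $W$. The Neyman-Pearson, Min-Max and Bayesian exponents are the values of partition problems for $W$. The pressure function of the likelihood ratio is piecewise linear, and for every connected open window the Min-Max exponent is strictly larger than Chernoff's information. Independent observation noise changes none of the error exponents. For an $n\times n$ square the least error probability is $\exp\{-3(2\beta+\log\tanh\beta)\,n+o(n)\}$.

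\vspace{0.3cm}
\noindent\textbf{Keywords:} Decision Theory, Surface Order Large Deviations, Neyman-Pearson Test, Min-Max Test, Bayesian Test, Phase Coexistence, Surface Tension, Gibbs Probabilities.

\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification:} 62C20, 62C10, 60F10, 82B20.
\end{abstract}

\section{Introduction}

An observer sees the spins of a ferromagnet inside a large window. The interaction and the temperature are known, and the only unknown is which of the two pure phases produced the picture. How small can the probability of a wrong answer be, and what should the observer look at?

Ferreira, Lopes and Lopes \cite{FLL} studied questions of this kind for two H\"older Gibbs probabilities on a one-sided shift. They stress that the two measures are mutually singular, and they compare them through Birkhoff sums of $\log J_0-\log J_1$, where $J_0$ and $J_1$ are the Jacobians. The Neyman-Pearson rate is a relative entropy, and the Min-Max rate is given by the minimum of a strictly convex pressure function, as in Chernoff's theorem. Denker, Lopes and Lopes \cite{DLL} went on to treat all tests based on finitely many symbols.

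This theory rests on the fact that distinct H\"older Gibbs probabilities have distinct Jacobians. At a phase transition, two singular ergodic measures share one potential. The analogue of $\log J_0-\log J_1$ is then identically zero, and so are all the rates. Our purpose is to solve the three testing problems of \cite{FLL} in this situation, for the basic model of phase coexistence.

Let $d\ge2$ and $\Omega=\{-1,1\}^{\Z^d}$. For a finite set $V\subset\Z^d$ and $\eta\in\Omega$, the Ising measure $\mu_V^\eta$ gives to each $\sigma$ that equals $\eta$ outside $V$ the probability
\[
\frac1{Z_V^\eta}\exp\Big\{\beta\sum_{\{x,y\}\in\Ed(V)}\sigma_x\sigma_y\Big\},
\]
where $\Ed(V)$ is the set of nearest-neighbor edges meeting $V$. The constant boundary conditions give, as $V\uparrow\Z^d$, the pure phases $\mu^+$ and $\mu^-$. \emph{Throughout the paper $\beta>\beta_c(d)$ is fixed and otherwise arbitrary.} Thus $m^*:=\mu^+(\sigma_0)>0$, and the phases are mutually singular.

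The optimal error probabilities decay like $e^{-cn^{d-1}}$, and we identify each constant $c$ with the value of a geometric variational problem. In the plane, for an $n\times n$ square $\Lambda_n$, the result reads
\begin{equation}\label{headline}
1-\big\|\mu^+|_{\Lambda_n}-\mu^-|_{\Lambda_n}\big\|_{\rm TV}=e^{-3\tau_1n+o(n)},\qquad \tau_1=2\beta+\log\tanh\beta .
\end{equation}
Here the minimum of the pressure would give $2\tau_1$, and a majority vote gives at most $2\sqrt2\,\tau_1$. The exponent $3\tau_1$ is reached by using the shape of the region that each phase appears to occupy.

For other tests between Gibbs measures in one dimension see \cite{DKLL} and \cite{HMO}. General formulas for error exponents in terms of the tails of the likelihood ratio are in \cite{Han}; they leave those tails to be computed. The detection of an external field in Ising models is studied in \cite{MR} and \cite{BMR}.

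The closest earlier work on the pair $\mu^\pm$ is that of F\"ollmer and Ort \cite{FO}, continued in \cite{Br}. They observed that the relative entropy of the phases is of surface order, and used it to bound large deviation probabilities from below. The sharp theory of such deviations, under one phase, is the Wulff construction; see \cite{Bo1}, \cite{CP} and the accounts \cite{BIV} and \cite{Ce}. To our knowledge, neither the optimal error exponents nor the value of the relative entropy of a window had been determined.

The Wulff theory leads to good tests, once it is carried over to infinite volume. It does not say that they are optimal, since a test may use microscopic information, and indeed the likelihood ratio depends only on the spins at the boundary of the window. Our main step is Proposition \ref{minorant}. For each macroscopic partition of the window it produces one probability measure that both phases dominate, with the best exponential constants.

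The text is arranged in this way. Section \ref{Tests} sets up the tests and states Theorems A, B and C. Section \ref{LD} lists the known results that we use and proves a large deviation bound in infinite volume. The Neyman-Pearson problem is solved in Section \ref{NP}, and the Min-Max and Bayesian problems in Section \ref{MinMax}. Section \ref{Chernoff} computes the pressure, also for a window contained in a hyperplane. Section \ref{Example} proves \eqref{headline}.

\section{Preliminaries on Hypotheses Tests}\label{Tests}

Let $W\subset\R^d$ be a nonempty bounded open set with Lipschitz boundary, and put $\Lambda_n=nW\cap\Z^d$. From the spins in $\Lambda_n$ we must choose between
\begin{enumerate}
\item[] $H_0$: the configuration has law $\mu^+$;
\item[] $H_1$: the configuration has law $\mu^-$.
\end{enumerate}
A \emph{test} is any function $\psi:\{-1,1\}^{\Lambda_n}\to[0,1]$, the probability of announcing $H_1$. Its \emph{type I} and \emph{type II errors} are
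\[
e_0(\psi)=\mu^+(\psi),\qquad e_1(\psi)=\mu^-(1-\psi).
\]
If $\psi$ is the indicator of a set, that set is its \emph{rejection region}. For a configuration $\sigma$ on a finite set, $\mu^\pm(\sigma)$ is the probability of the corresponding cylinder. We write $x_n\doteq e^{-cn^{d-1}}$ when $n^{1-d}\log x_n\to-c$.

The answers involve the surface tension $\tau$, a norm on $\R^d$ whose definition is recalled in Section \ref{LD}. Its value on a coordinate vector is denoted by $\tau_1$. The \emph{surface energy} of a bounded Borel set $E\subset\R^d$ is
\[
\Per(E)=\int_{\partial^*E}\tau(\nu_E)\,d\Ha ,
\]
where $\partial^*E$ is the reduced boundary and $\nu_E$ its normal. It is $+\infty$ if $E$ does not have finite perimeter. For a Borel set $A\subset W$ let
\begin{equation}\label{I}
I(A)=\inf\{\Per(E)\,:\,E\subset\R^d\text{ bounded},\ E\cap W=A\text{ up to a null set}\}.
\end{equation}
This is the cost, under $H_0$, of seeing the minus phase in $A$ and the plus phase in $W\setminus A$. Under $H_1$ the same picture costs $I(W\setminus A)$. Define
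\begin{align}
\St(W)&=I(W),\\
\Ho(a)&=\min\{I(W\setminus A)\,:\,A\subset W,\ I(A)\le a\},\qquad a\ge0,\\
\Ba(W)&=\min_{A\subset W}\ \max\{I(A),\,I(W\setminus A)\}.
\end{align}

\begin{rmk}\label{geom}
We use standard properties of sets of finite perimeter, for which see \cite{Ma}. Intersection with a convex set does not increase $\Per$. Hence $I=\Per$ when $W$ is convex, and in general the sets in \eqref{I} may be confined to a fixed cube. By compactness and lower semicontinuity, the infimum in \eqref{I} is attained and the sets $\{I\le a\}$ are compact in $L^1(W)$. So the minima above exist. The function $\Ho$ is non-increasing. By the isoperimetric inequality, $\Ho(0)=\St(W)>0$.
\end{rmk}

Let $e_{1,n}^*(\alpha)$ be the least type II error among all tests on $\Lambda_n$ with $e_0\le\alpha$. Section \ref{NP} proves the following.

\medskip
\noindent{\bf Theorem A.} \emph{For every $\alpha\in(0,1)$,
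\[
e^*_{1,n}(\alpha)\doteq e^{-\St(W)\,n^{d-1}}.
\]
For every $a>0$ at which $\Ho$ is continuous, and thus for all but countably many $a$,
\[
e^*_{1,n}\big(e^{-an^{d-1}}\big)\doteq e^{-\Ho(a)\,n^{d-1}}.
\]}

The next result is proved in Section \ref{MinMax}.

\medskip
\noindent{\bf Theorem B.} \emph{Let $y_0,y_1>0$ be losses and let $\pi_0,\pi_1>0$ be prior probabilities. Then
\[
\min_\psi\max\{y_0e_0(\psi),\,y_1e_1(\psi)\}\doteq e^{-\Ba(W)\,n^{d-1}},\qquad
\min_\psi\,\{\pi_0e_0(\psi)+\pi_1e_1(\psi)\}\doteq e^{-\Ba(W)\,n^{d-1}}.
\]}

Finally, consider the log-likelihood ratio and its pressure function at the surface scale:
\[
S_n(\sigma)=\frac1{n^{d-1}}\log\frac{\mu^+(\sigma)}{\mu^-(\sigma)},\qquad
P_n(t)=\frac1{n^{d-1}}\log\sum_{\sigma\in\{-1,1\}^{\Lambda_n}}\mu^+(\sigma)^t\mu^-(\sigma)^{1-t}.
\]
Note that $n^{d-1}\mu^+(S_n)$ is the relative entropy of the two phases in $\Lambda_n$. In Section \ref{Chernoff} we prove:

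\medskip
\noindent{\bf Theorem C.} \emph{Under $\mu^\pm$, $S_n\to\pm\St(W)$ almost surely and in $L^1$. For every real $t$,
\[
P_n(t)\longrightarrow P(t)=\St(W)\big(|t-\tfrac12|-\tfrac12\big).
\]
If $W$ is connected, Chernoff's information $-\min P=\St(W)/2$ is strictly smaller than the Min-Max exponent $\Ba(W)$.}

\section{Preliminaries on Large Deviations Properties}\label{LD}

Put $Q_N=[-N,N]^d\cap\Z^d$ and $\chi_E=m^*(1-2\cdot\one_E)$. We rely on four known results.

\medskip
\noindent{\bf (F1) Surface tension} (\cite{MMR}, \cite{LP}; see also \cite[Theorem 1.3]{Wo}). A \emph{tile} is a box $R=F+[-h,h]v$, where $h>0$, $v$ is a unit vector, and the \emph{base} $F$ is a closed $(d-1)$-dimensional cube orthogonal to $v$. Let $V=nR\cap\Z^d$. Let $\eta$ be $+1$ on one side of the hyperplane of $nF$ and $-1$ on the other; its values on the hyperplane do not matter. Then
\[
Z_V^\eta/Z_V^+\doteq e^{-\tau(v)\Ha(F)\,n^{d-1}}.
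\]
The homogeneous extension of $\tau$ is a norm with the symmetries of $\Z^d$.

\medskip
\noindent{\bf (F2) Large deviations in a box} (\cite{Bo1}, \cite{CP}, \cite{Ce}; the treatment in \cite[Section 4]{Wo} includes $d=2$). Fix an integer $L\ge1$. Under $\mu^+_{Q_{Ln}}$, the function $z\mapsto\sigma_{\lfloor nz\rfloor}$ satisfies a large deviation principle of speed $n^{d-1}$ in the unit ball of $L^\infty([-L,L]^d)$ with the weak$*$ topology. The rate is $\Per(E)$ at $\chi_E$, for $E\subset[-L,L]^d$, and is infinite at all other functions.

\medskip
\noindent{\bf (F3) A rough bound in infinite volume} (\cite{Sc1} and \cite{CCS} for $d=2$, \cite{Pi} for $d\ge3$). For each $\delta>0$ there is $c(\delta)>0$ such that, for large $N$,
\[
\mu^+\Big(\sum_{x\in Q_N}(m^*-\sigma_x)>\delta N^d\Big)\le e^{-c(\delta)N^{d-1}}.
\]
For $d\ge3$, (F2) and (F3) were first proved under two assumptions on $\beta$. Bodineau \cite{Bo2}, \cite{Bo3} showed that both hold for all $\beta>\beta_c$.

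\medskip
\noindent{\bf (F4) The random-cluster representation} (see \cite{Gr}). Take $p=1-e^{-2\beta}$ and $q=2$. The free and wired random-cluster measures have the same infinite-volume limit $\phi$ (\cite{Bo3}, \cite{Ra}), which has exactly one infinite cluster. Giving this cluster the sign $\pm$, and the finite clusters independent fair signs, produces $\mu^\pm$. For a random-cluster measure, the conditional law of finitely many edges, given the others, lies between the free and the wired measure on them. In particular each edge is closed with conditional probability at least $e^{-2\beta}$. If $\phi_V^1$ is the wired measure on $\Ed(V)$, then
\begin{equation}\label{cut}
Z_V^\eta/Z_V^+=\phi^1_V\big(\text{no open path joins sites }x,y\notin V\text{ with }\eta_x\ne\eta_y\big).
\end{equation}

We also use the FKG inequality. Let $\Lambda\subset V$ be finite, let $\mu$ be $\mu^+$ or $\mu^-$, and let $T$ be the event that all spins on the outer boundary of $V$ are $+1$. Then $\mu_V^+(\sigma)/\mu(\sigma)=\mu(T\,|\,\sigma)/\mu(T)$ for $\sigma\in\{-1,1\}^\Lambda$, and this increases with $\sigma$. Taking $\mu=\mu^+$, or taking $\mu=\mu^-$ and $V\uparrow\Z^d$, we get that
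\begin{equation}\label{mono}
\mu_V^+(\sigma)/\mu^+(\sigma)\quad\text{and}\quad\mu^+(\sigma)/\mu^-(\sigma)\quad\text{are increasing in }\sigma .
\end{equation}

Our hypotheses are infinite-volume measures, while (F2) concerns a box. The next lemma connects the two. The selection of a good shell in its proof follows the slicing arguments of De Giorgi type that are customary in the Wulff construction (see \cite{Bo1}).

\begin{lemma}\label{transfer}
For every $\eps>0$ there is an integer $L\ge2$ such that, for all large $n$ and all events $B$ determined by the spins in $Q_n$,
\[
\mu^+(B)\le e^{\eps n^{d-1}}\mu^+_{Q_{Ln}}(B).
\]
\end{lemma}

\begin{proof}
Here $c,C,C_1,C_2$ are positive constants depending only on $d$ and $\beta$. Let $\Sigma_k=Q_k\setminus Q_{k-1}$, and let $F$ be the event that $\sigma\equiv-1$ on $\Sigma_n$. By the Markov property and \eqref{mono}, it is enough to treat $B=F$. We have $\mu^+(F)\ge e^{-Cn^{d-1}}$. Put $\nu=\mu^+(\cdot\,|F)$ and, for $j\ge1$,
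\[
X_j=n^{-d}\sum_{x\in Q_{2^jn}}(m^*-\sigma_x),\qquad
v_j=\inf\{v>0\,:\,\nu(X_j>v)\to0\text{ as }n\to\infty\}.
\]
Each $v_j$ is finite. By (F3), $\nu(X_j>\delta2^{jd})\le\exp\{(C-c(\delta)2^{j(d-1)})n^{d-1}\}$ for large $n$. Therefore
\begin{equation}\label{small}
w_j:=2^{-jd}v_j\longrightarrow0\qquad\text{as }j\to\infty.
\end{equation}

\emph{Step 1: a comparison at one scale.} Fix $j$, and set $N=2^jn$, $\mu'=\mu^+_{Q_{4N}}$ and $\theta_j=2^{-j}(v_{j+1}+1)$. We claim that, uniformly over events $B$ determined by $Q_N$,
\begin{equation}\label{onescale}
\nu(B)\le o(1)+e^{5\beta\theta_jn^{d-1}}\,\frac{\mu'(B)}{\mu^+(F)}\qquad\text{as }n\to\infty.
\end{equation}
By FKG there is a coupling $\sigma\le\sigma'$ of $\nu$ and $\mu'$. By the definition of $v_{j+1}$ and by (F2), with probability $1-o(1)$,
\[
\sum_{x\in Q_{2N}}(\sigma'_x-\sigma_x)\le(v_{j+1}+1)\,n^d .
\]
In that case one of the $N$ shells $\Sigma_k$, $N<k\le2N$, contains at most $\theta_jn^{d-1}$ sites where $\sigma\neq\sigma'$.

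Let $g_k(\eta)=\mu^\eta_{Q_{k-1}}(B)$. Under both $\mu^+$ and $\mu'$, this is the conditional probability of $B$ given the spins outside $Q_{k-1}$. It depends only on the spins in $\Sigma_k$, and flipping one of them changes it by a factor of at most $e^{4\beta}$. By Markov's inequality, with probability at least $1-1/N$ we have $g_k(\sigma')\le N^2\mu'(B)$ for all these $k$. So, with probability $1-o(1)$, some $k$ satisfies
\[
g_k(\sigma)\le\rho:=N^2e^{4\beta\theta_jn^{d-1}}\mu'(B).
\]
Since $\mu^+(B\cap\{g_k\le\rho\})\le\rho$, we obtain $\nu(B)\le o(1)+N\rho/\mu^+(F)$. This gives \eqref{onescale}.

\emph{Step 2: the sequence $v_j$ is bounded.} By (F2) and the isoperimetric inequality, for each $v>0$ and large $n$,
\[
\mu'(X_j>v)\le\exp\{-c\,v^{(d-1)/d}n^{d-1}\}.
\]
By \eqref{onescale}, $\nu(X_j>v)\to0$ as soon as $c\,v^{(d-1)/d}>C+5\beta\theta_j$. Hence $v_j\le C_1(1+2^{-j}v_{j+1})^{d/(d-1)}$, which implies
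\[
w_j\le C_2\big(2^{-jd}+w_{j+1}^{d/(d-1)}\big).
\]
By \eqref{small}, $w_j\le C_22^{-jd}+\frac12w_{j+1}$ for all large $j$. Iteration gives $w_j\le2C_22^{-jd}$, that is, $v_j\le2C_2$.

\emph{Step 3.} By Step 2 we can fix $j$ with $5\beta\theta_j<\eps$. Apply \eqref{onescale} to $B=F$, for which $\nu(B)=1$. The lemma follows with $L=2^{j+2}$.
\end{proof}

The \emph{observed profile} is the function $m_n$ on $W$ that equals $\sigma_{\lfloor nz\rfloor}$ if $\lfloor nz\rfloor\in\Lambda_n$, and $0$ otherwise. Choose bounded functions $f_1,f_2,\dots$ dense in the unit ball of $L^1(W)$. Distances between profiles are measured in the norm
\[
\|u\|_*=\sum_k2^{-k}\Big|\int_Wuf_k\Big|,
\]
which induces the weak$*$ topology on bounded subsets of $L^\infty(W)$. By Remark \ref{geom}, the sets
\[
\K_a=\{\chi_A|_W\,:\,A\subset W,\ I(A)\le a\},\qquad a\ge0,
\]
are nonempty and compact.

\begin{prop}\label{upper}
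For all $a\ge0$ and $\delta>0$,
\[
\limsup_{n\to\infty}\ n^{1-d}\log\mu^+\big(\dist(m_n,\K_a)\ge\delta\big)<-a .
\]
\end{prop}

\begin{proof}
The compact sets $\K_{a'}$ decrease to $\K_a$ as $a'\downarrow a$. So for some $a'>a$ the set $\K_{a'}$ lies in the open $\delta/2$-neighborhood of $\K_a$.

The functions $m_n$ and $z\mapsto\sigma_{\lfloor nz\rfloor}$ differ on a deterministic subset of $W$ whose volume tends to zero. For large $n$, our event therefore implies that the second function, restricted to $W$, is at distance at least $\delta/2$ from $\K_a$. This is a closed condition. If $\chi_E$ satisfies it, then $\Per(E)\ge I(E\cap W)>a'$.

By (F2), our event has $\mu^+_{Q_{Ln}}$-probability at most $e^{-(a'-o(1))n^{d-1}}$ whenever $W\subset[-L,L]^d$. Choose an integer $r$ with $\Lambda_n\subset Q_{rn}$ for all $n$. Now apply Lemma \ref{transfer}, with $rn$ in place of $n$ and with $\eps r^{d-1}<a'-a$.
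\end{proof}

\section{The Neyman-Pearson Hypotheses Test}\label{NP}

Our test rejects $H_0$ when the observed profile is far from every profile that is cheap under $H_0$.

\begin{prop}\label{test}
Let $a,b\ge0$ with $b<\Ho(a)$. There are $\delta,c>0$ such that the rejection regions
\begin{equation}\label{region}
\Rej_n=\{\dist(m_n,\K_a)\ge\delta\}
\end{equation}
satisfy $\mu^+(\Rej_n)\le e^{-(a+c)n^{d-1}}$ and $\mu^-(\Rej_n^c)\le e^{-(b+c)n^{d-1}}$ for large $n$.
\end{prop}

\begin{proof}
On $W$ we have $-\chi_A=\chi_{W\setminus A}$. So $b<\Ho(a)$ means that the compact sets $\K_a$ and $-\K_b$ are disjoint. Let $2\delta$ be their distance. Outside $\Rej_n$ we have $\dist(-m_n,\K_b)\ge\delta$. The law of $-m_n$ under $\mu^-$ is that of $m_n$ under $\mu^+$, so both bounds follow from Proposition \ref{upper}.
\end{proof}

\subsection{The Optimality Property}

We now show that no test does better. Suppose the minus phase occupies $A$ and the plus phase occupies $W\setminus A$. Under $H_0$ the interface must close up around $A$, and under $H_1$ it must close up around $W\setminus A$. Moving these closing surfaces slightly away from the window costs almost nothing, and we shall see that it hides them from the observer.

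By a \emph{polyhedron} we mean a bounded open or closed set whose boundary is a finite union of $(d-1)$-dimensional polytopes, and which agrees with a half-space near $\Ha$-almost every boundary point. Two sets are \emph{complementary near} a compact set $K$ if every point of some neighborhood of $K$ lies in exactly one of them.

\begin{lemma}\label{approx}
Let $A\subset W$, with $I(A)$ and $I(W\setminus A)$ finite, and let $\eps>0$. There are polyhedra $E,E'$, complementary near $\overline W$, such that
\[
\Per(E)\le I(A)+\eps,\qquad\Per(E')\le I(W\setminus A)+\eps .
\]
If $A=W$ one can take $E'=\emptyset$.
\end{lemma}

\begin{proof}
Take minimizers in \eqref{I} for $A$ and for $W\setminus A$. Their indicators add up to $1$ almost everywhere on $W$. As $W$ is Lipschitz, there is a smooth compactly supported vector field $Y$, pointing inward along $\partial W$, such that $\Phi_t=\mathrm{id}+tY$ maps $\overline W$ into $W$ for small $t>0$ (see \cite{HMT}). Let $E_0,E_0'$ be the preimages of the two minimizers under $\Phi_t$. Since $\Phi_t\to\mathrm{id}$ in $C^1$, for small $t$ each energy increases by at most $\eps/2$. Now $\one_{E_0}+\one_{E_0'}=1$ almost everywhere on a neighborhood of $\overline W$.

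Convolve both indicators with the same mollifier, and interpolate them linearly on the same fine triangulation. This gives compactly supported piecewise affine functions $u_k\to\one_{E_0}$ and $u_k'\to\one_{E_0'}$ in $L^1$, with $u_k+u_k'=1$ near $\overline W$, and
\[
\limsup_k\int\big[\tau(\nabla u_k)+\tau(\nabla u'_k)\big]\le\Per(E_0)+\Per(E_0').
\]
By the coarea formula and Fatou's lemma, there is $s\in(0,1)$ with
\[
\liminf_k\big[\Per(\{u_k>s\})+\Per(\{u_k'\ge1-s\})\big]\le\Per(E_0)+\Per(E'_0),
\]
and such that $s$ and $1-s$ are not values of any of these functions at a vertex. The two sets are then polyhedra, complementary near $\overline W$. They converge in $L^1$ to $E_0$ and $E_0'$. By lower semicontinuity, along a subsequence their energies converge to $\Per(E_0)$ and $\Per(E_0')$ respectively. If $A=W$, then $u_k'=0$.
\end{proof}

Next we recall how an interface is forced along the boundary of a polyhedron $E$. This is the usual construction for the lower bound in the Wulff theory (\cite{Bo1}, \cite{CP}).

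Choose finitely many disjoint tiles $R_i$ with bases in $\partial E$, such that near each $R_i$ the set $E$ is a half-space bounded by the hyperplane of the base. The bases can cover all of $\partial E$ except for an arbitrarily small area $\gamma$. The tiles can also avoid any given closed set that meets $\partial E$ in an $\Ha$-null set.

Put $V_i=nR_i\cap\Z^d$. Call an edge \emph{leftover} if it joins $nE$ to its complement and belongs to no $\Ed(V_i)$. Such edges lie within a bounded distance of the uncovered part of $n\partial E$, so there are at most $C_d(\gamma+o(1))n^{d-1}$ of them. The \emph{elementary events} are:
\begin{itemize}
\item for each $i$, no open path in $\Ed(V_i)$ joins two sites outside $V_i$, one in $nE$ and the other not;
\item for each leftover edge, that edge is closed.
\end{itemize}
Their intersection is the \emph{barrier} $D_E$. For large $n$ the elementary events depend on disjoint sets of edges, and they have the following two properties.

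\smallskip
\emph{Cost.} Each elementary event is decreasing. Under any random-cluster measure on a set containing its edges, its conditional probability given all other edges is at least the ratio \eqref{cut} for a tile, and at least $e^{-2\beta}$ for a leftover edge. Given $\eps>0$, take $\gamma$ small. By (F1), for large $n$ the product of all these lower bounds is at least
\begin{equation}\label{cost}
e^{-(\Per(E)+\eps)n^{d-1}}.
\end{equation}

\emph{Separation.} An open path with ends outside $\bigcup V_i$, one in $nE$ and the other not, violates an elementary event whose edges it uses. Indeed, among its vertices outside $\bigcup V_i$, two consecutive ones lie on different sides. Between them the path is a leftover edge or a passage through a single $V_i$.

\smallskip
Let $K$ be compact and let $U\supset K$ be bounded and open. Let $\Ed_U$ be the set of edges with both ends in $nU$, and let $\xi$ be the restriction of the edge configuration to $\Ed_U$. Call a cluster of $\xi$ \emph{long} if it meets $nK$ and contains a site with a neighbor outside $nU$.

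\begin{lemma}\label{few}
For every $\eps>0$ there is $c>0$ such that, for large $n$,
\[
\phi\big(\xi\text{ has more than }\eps n^{d-1}\text{ long clusters}\big)\le e^{-cn^d}.
\]
\end{lemma}

\begin{proof}
Partition $\Z^d$ into cubic blocks of side $r$. For a block $B$, let $B^s$ be the cube of sites within $\ell^\infty$-distance $s$ of $B$. Let $N_B\le r^d$ be the number of clusters of the configuration restricted to $B^s$ that meet both $B$ and the inner boundary of $B^s$.

The infinite cluster is unique, so almost surely $N_B\le1$ for large $s$. Fix $s$ with $\phi(N_B)\le3/2$. The function $N_B$ is a difference of increasing local functions, and the free and wired limits agree. Hence there is $t>s$ such that the conditional expectation of $N_B$, given all edges not inside $B^t$, is at most $2$.

Let $M\le C(n/r)^d$ be the number of blocks meeting $nU$. Split them into a bounded number of classes, in each of which the cubes $B^t$ are disjoint. The Azuma-Hoeffding inequality, applied in each class, shows that $\sum_BN_B\le3M$ outside an event of probability $e^{-cn^d}$.

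For large $n$, each long cluster meets at least $c_1n/r$ blocks $B$ with $B^s\subset nU$. It is contained in no $B^s$, so it contributes to $N_B$ for each such block. Different long clusters contribute different clusters of $B^s$. The number of long clusters is therefore at most $3Mr/(c_1n)\le(3C/c_1)(n/r)^{d-1}$. Since $C$ and $c_1$ depend only on $K$ and $U$, it remains to take $r$ large.
\end{proof}

\begin{prop}\label{minorant}
Let $E,E'$ be polyhedra, complementary near a compact set $K$, and let $\eps>0$. For all large $n$ there is a probability $\nu_n$ on $\{-1,1\}^{nK\cap\Z^d}$ such that, for every $\sigma$,
\[
\mu^+(\sigma)\ge e^{-(\Per(E)+\eps)n^{d-1}}\nu_n(\sigma)\qquad\text{and}\qquad
\mu^-(\sigma)\ge e^{-(\Per(E')+\eps)n^{d-1}}\nu_n(\sigma).
\]
\end{prop}

\begin{proof}
Let $U$ be the open $\rho$-neighborhood of $K$. Choose $\rho>0$ so that $E$ and $E'$ are complementary near $\overline U$ and $\Ha(\partial E\cap\partial U)=0$. The second condition excludes only countably many $\rho$.

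Build the barriers $D_E$ and $D_{E'}$ from tiles that avoid $\partial U$, using the same tiles inside $U$. For large $n$, the edge set of each elementary event is contained in $\Ed_U$ or disjoint from it. The events of the first kind are the same for $E$ and for $E'$. Thus
\[
D_E=G\cap G^+,\qquad D_{E'}=G\cap G^-,
\]
where $G$ depends only on $\xi$, and $G^\pm$ depend only on edges outside $\Ed_U$. By successive conditioning and \eqref{cost},
\begin{equation}\label{split}
\phi(G)\min_\xi\phi(G^+|\,\xi)\ge e^{-(\Per(E)+\eps)n^{d-1}},\qquad
\phi(G)\min_\xi\phi(G^-|\,\xi)\ge e^{-(\Per(E')+\eps)n^{d-1}}.
\end{equation}
Let $G_0$ be the set of $\xi\in G$ with at most $\eps n^{d-1}$ long clusters. By Lemma \ref{few} and \eqref{split}, $\phi(G_0)\ge\phi(G)/2$ for large $n$.

Fix $\xi\in G_0$. A long cluster has a site within distance $1$ of $n\partial U$, and such a site is in no tile of either barrier. By separation, the sites of the cluster outside the tiles are all in $nE$ or all in $nE'$. \emph{Prescribe} to the cluster the sign $-1$ in the first case and $+1$ in the second. Give independent fair signs to the other clusters of $\xi$ that meet $nK$. Let $\kappa_\xi$ be the resulting law of the spins in $nK$, and define
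\[
\nu_n=\sum_{\xi\in G_0}\phi(\xi\,|\,G_0)\,\kappa_\xi .
\]

Let $\omega\in G^+$ be a configuration on all edges that extends $\xi\in G_0$, and color it as in (F4) to produce $\mu^+$. Since $\omega\in D_E$, a long cluster with prescribed sign $-1$ lies in a cluster of $\omega$ contained in $nE\cup\bigcup V_i$. That cluster is finite, and it contains no long cluster with prescribed sign $+1$. So the prescribed signs are compatible with $\omega$ and with the sign $+1$ of its infinite cluster. They all occur with conditional probability at least $2^{-\eps n^{d-1}}$.

The other clusters of $\xi$ meeting $nK$ have no neighbor outside $nU$. They are therefore finite clusters of $\omega$, and they receive fair signs independently of each other and of the long clusters. It follows that
\[
\mu^+(\sigma)\ge\sum_{\xi\in G_0}\phi(\xi)\,\phi(G^+|\,\xi)\,2^{-\eps n^{d-1}}\kappa_\xi(\sigma)
\ge\tfrac12\,2^{-\eps n^{d-1}}e^{-(\Per(E)+\eps)n^{d-1}}\nu_n(\sigma).
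\]

For $\mu^-$ use $G^-$. On $D_{E'}$ the long clusters with prescribed sign $+1$ lie in finite clusters of $\omega$, which contain no long cluster with prescribed sign $-1$. The same prescribed signs are now compatible with the sign $-1$ of the infinite cluster. We obtain the analogous bound with $\Per(E')$ and the \emph{same} $\nu_n$. As $\eps$ is arbitrary, the proposition follows.
\end{proof}

By Lemma \ref{approx} and Proposition \ref{minorant} with $K=\overline W$, and since $\nu_n(\psi)+\nu_n(1-\psi)=1$, we get a constraint on all tests.

\begin{cor}\label{converse}
Let $A\subset W$, with $I(A)$ and $I(W\setminus A)$ finite, and let $\eps>0$. For large $n$, every test $\psi$ satisfies
\[
e^{(I(A)+\eps)n^{d-1}}e_0(\psi)+e^{(I(W\setminus A)+\eps)n^{d-1}}e_1(\psi)\ge1 .
\]
\end{cor}

For tests of fixed size we need a uniform bound on the likelihood ratio. It is a version of the fact that the surface tension bounds the difference of wall free energies \cite{FP}.

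\begin{prop}\label{pointwise}
Let $E$ be a polyhedron containing a neighborhood of a compact set $K$, and let $\eps>0$. For large $n$, all $\Lambda\subset nK\cap\Z^d$ and all $\sigma\in\{-1,1\}^\Lambda$,
\[
\Big|\log\frac{\mu^+(\sigma)}{\mu^-(\sigma)}\Big|\le(\Per(E)+\eps)\,n^{d-1}.
\]
In particular, $\limsup_n\max_\sigma|S_n(\sigma)|\le\St(W)$.
\end{prop}

\begin{proof}
Let $\oplus$ and $\ominus$ be the constant configurations on $\Lambda$. By \eqref{mono} and spin-flip symmetry, it suffices to bound $\mu^+(\ominus)/\mu^-(\ominus)=\mu^+(\ominus)/\mu^+(\oplus)$ from below. Build $D_E$ from tiles that avoid $K$. For every large cube $V$, \eqref{cut}, separation and \eqref{cost} give
\[
\frac{\mu^+_V(\ominus)}{\mu^+_V(\oplus)}=\phi^1_{V\setminus\Lambda}\big(\text{no open path joins }\Lambda\text{ to }V^c\big)
\ge\phi^1_{V\setminus\Lambda}(D_E)\ge e^{-(\Per(E)+\eps)n^{d-1}}.
\]
Let $V\uparrow\Z^d$. The last assertion follows from Lemma \ref{approx} with $A=W$.
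\end{proof}

\begin{proof}[Proof of Theorem A]
Fix $\alpha\in(0,1)$. Proposition \ref{test} with $a=0$ gives $e^*_{1,n}(\alpha)\le e^{-bn^{d-1}}$ for every $b<\St(W)$ and large $n$. Conversely, if $e_0(\psi)\le\alpha$, Proposition \ref{pointwise} gives
\[
e_1(\psi)\ge e^{-(\St(W)+o(1))n^{d-1}}\mu^+(1-\psi)\ge(1-\alpha)\,e^{-(\St(W)+o(1))n^{d-1}}.
\]

Now fix $a>0$ and put $h_n=-n^{1-d}\log e^*_{1,n}(e^{-an^{d-1}})\ge0$. By Proposition \ref{test}, $\liminf h_n\ge\Ho(a)$. Let $0\le a'<a$, and apply Corollary \ref{converse} to a set $A$ attaining $\Ho(a')$, with $\eps<a-a'$. If $e_0(\psi)\le e^{-an^{d-1}}$, the first term there tends to zero. Hence $\limsup h_n\le\Ho(a')+\eps$. We conclude that, for every $a>0$,
\[
\Ho(a)\le\liminf h_n\le\limsup h_n\le\lim_{a'\uparrow a}\Ho(a'),
\]
which proves the second assertion.
\end{proof}

\section{The Min-Max and Bayesian Hypotheses Tests}\label{MinMax}

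\begin{proof}[Proof of Theorem B]
Both risks are within constant factors of
\begin{equation}\label{risk}
r_n=\min_\psi\{e_0(\psi)+e_1(\psi)\}=\sum_\sigma\min\{\mu^+(\sigma),\mu^-(\sigma)\}
=1-\big\|\mu^+|_{\Lambda_n}-\mu^-|_{\Lambda_n}\big\|_{\rm TV}.
\end{equation}
If $0\le a<\Ba(W)$, no set $A$ has both $I(A)\le a$ and $I(W\setminus A)\le a$. So $a<\Ho(a)$, and Proposition \ref{test} with $b=a$ gives $r_n\le2e^{-an^{d-1}}$ for large $n$. Conversely, Corollary \ref{converse} for a set attaining $\Ba(W)$ gives $r_n\ge e^{-(\Ba(W)+\eps)n^{d-1}}$ for every $\eps>0$ and large $n$.
\end{proof}

By the Markov property, the spins on the inner boundary of $\Lambda_n$ are a sufficient statistic. Yet the regions \eqref{region} reach the optimal exponents using only macroscopic averages. This has the following consequence.

\begin{cor}
Let $\lambda_+\ne\lambda_-$ be probabilities on a measurable space. Suppose that one observes only variables $Y_x$, $x\in\Lambda_n$, which given $\sigma$ are independent with laws $\lambda_{\sigma_x}$. Then Theorems A and B hold with the same exponents.
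\end{cor}

\begin{proof}
A test based on the $Y_x$ is a randomized test based on $\sigma$, so the lower bounds on the errors remain valid. Since $\lambda_+\ne\lambda_-$, there is a bounded function $g$ with $\int g\,d\lambda_\pm=\pm1$. Let $\hat m_n$ be the profile built from the values $g(Y_x)$. Apply Hoeffding's inequality to finitely many terms of the series defining $\|\cdot\|_*$. It shows that $\|\hat m_n-m_n\|_*\le\delta/2$ outside an event of conditional probability $e^{-cn^d}$, uniformly in $\sigma$. Proposition \ref{upper}, with $\delta/2$ in place of $\delta$, then shows that Proposition \ref{test} holds with $\hat m_n$ in \eqref{region}.
\end{proof}

\section{The Pressure Function and Chernoff's Information}\label{Chernoff}

The next lemma holds for any sequence of finite observation sets $\Lambda_n$.

\begin{lemma}\label{pressure}
Suppose that, for some $s>0$,
\[
\limsup_n\max_\sigma|S_n(\sigma)|\le s\qquad\text{and}\qquad\limsup_nP_n(\tfrac12)\le-s/2 .
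\]
Then $S_n\to\pm s$ almost surely and in $L^1$ under $\mu^\pm$, and $P_n(t)\to s(|t-\frac12|-\frac12)$ for all $t$.
\end{lemma}

\begin{proof}
Since $\mu^+(\sigma)=\sqrt{\mu^+(\sigma)\mu^-(\sigma)}\,e^{n^{d-1}S_n(\sigma)/2}$, we have
\[
\mu^+(S_n\le s-\eps)\le\exp\Big\{\Big(\frac{s-\eps}2+P_n(\tfrac12)\Big)n^{d-1}\Big\},
\]
which is summable in $n$. The convergence of $S_n$ under $\mu^+$ follows from the Borel-Cantelli lemma and the uniform bound. Spin-flip symmetry gives the convergence under $\mu^-$, and also $P_n(t)=P_n(1-t)$. So assume $t\ge\frac12$, and write
\[
P_n(t)=n^{1-d}\log\mu^+\big(e^{(t-1)n^{d-1}S_n}\big).
\]
Jensen's inequality gives $\liminf P_n(t)\ge(t-1)s$. For $t\ge1$ the opposite bound comes from $\max|S_n|\le s+o(1)$. For $\frac12\le t\le1$ it comes from convexity and $P_n(1)=0$, which give $P_n(t)\le2(1-t)P_n(\frac12)$.
\end{proof}

\begin{proof}[Proof of Theorem C]
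Let $A\subset W$ with $I(A)$ and $I(W\setminus A)$ finite, and let $E,E'$ be the corresponding minimizers in \eqref{I}. Write $\Per(\,\cdot\,;T)$ for the part of the energy carried by a Borel set $T$. The union $E\cup E'$ contains $W$ up to a null set, so
\begin{equation}\label{union}
\St(W)\le\Per(E\cup E')\le\Per(E;W^c)+\Per(E';W^c)=I(A)+I(W\setminus A)-2\Per(A;W).
\end{equation}
In particular $a+\Ho(a)\ge\St(W)$ for all $a\ge0$.

Fix $0<s<\St(W)$ and an integer $k\ge2$. For $0<i<k$ and large $n$, Proposition \ref{test} gives regions $\Rej^i$ with
\[
\mu^+(\Rej^i)\le e^{-(is/k)n^{d-1}},\qquad\mu^-\big((\Rej^i)^c\big)\le e^{-(s-is/k)n^{d-1}}.
\]
These bounds also hold for $i=0$ and $i=k$, if $\Rej^0$ is the whole space and $\Rej^k=\emptyset$. The sets $\Rej^i\setminus\Rej^{i+1}$ cover the space. By the Cauchy-Schwarz inequality on each of them,
\[
\sum_\sigma\sqrt{\mu^+(\sigma)\mu^-(\sigma)}\le\sum_{i=0}^{k-1}\sqrt{\mu^+(\Rej^i)\,\mu^-((\Rej^{i+1})^c)}\le k\,e^{-\frac12(s-s/k)n^{d-1}}.
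\]
Thus $\limsup P_n(\frac12)\le-\St(W)/2$. Together with Proposition \ref{pointwise} and Lemma \ref{pressure}, this proves the two limits.

Now let $W$ be connected, and let $A$ attain $\Ba(W)$. If $A$ or $W\setminus A$ is null, then $\Ba(W)=\St(W)>\St(W)/2$. Otherwise $\one_A$ is not constant on $W$, so $\Per(A;W)>0$, and \eqref{union} gives $2\Ba(W)>\St(W)$.
\end{proof}

The gap between $\Ba(W)$ and Chernoff's information comes from the cut across the window. For a window contained in a hyperplane the cut costs nothing, and the gap closes.

\begin{thm}\label{flat}
Let $\Lambda_n=\{0,\dots,n\}^{d-1}\times\{0\}$. Then $S_n\to\pm2\tau_1$ almost surely and in $L^1$ under $\mu^\pm$, $P_n(t)\to2\tau_1(|t-\frac12|-\frac12)$, and the risk \eqref{risk} satisfies $r_n\doteq e^{-\tau_1n^{d-1}}$.
\end{thm}

\begin{proof}
Let $K=[0,1]^{d-1}\times\{0\}$. A thin box around $K$ has energy as close to $2\tau_1$ as we wish. So $\limsup\max|S_n|\le2\tau_1$, by Proposition \ref{pointwise}. Cutting this box along $\{z_1=1/2\}$ gives two polyhedra, complementary near $K$, with energies close to $\tau_1$. By Proposition \ref{minorant}, $r_n\ge e^{-(\tau_1+o(1))n^{d-1}}$. Also $r_n\le e^{P_n(1/2)n^{d-1}}$. In view of Lemma \ref{pressure}, it remains to prove that $\limsup P_n(\frac12)\le-\tau_1$.

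Let $V=\{0,\dots,n\}^{d-1}\times\{-n,\dots,n\}$. For $\sigma\in\{-1,1\}^{\Lambda_n}$, let $w(\sigma)$ be the Boltzmann weight of the edges inside $\Lambda_n$. Let $Z_\pm(\sigma)$ be the partition function of $V\cap\{x_d>0\}$, with boundary condition $\sigma$ on $\Lambda_n$ and $\pm1$ elsewhere. Let $\eta$ be $+1$ above the hyperplane and $-1$ below it. By reflection, and up to factors $e^{O(n^{d-2})}$ from the edges at the rim of $\Lambda_n$,
\[
\mu_V^\pm(\sigma)=\frac{w(\sigma)Z_\pm(\sigma)^2}{Z_V^+},\qquad Z_V^\eta=\sum_\sigma w(\sigma)Z_+(\sigma)Z_-(\sigma).
\]
Hence, by (F1),
\[
\sum_\sigma\sqrt{\mu_V^+(\sigma)\mu_V^-(\sigma)}=e^{O(n^{d-2})}\,Z_V^\eta/Z_V^+\doteq e^{-\tau_1n^{d-1}}.
\]
So it suffices to show that $\mu^\pm(\sigma)\le e^{o(n^{d-1})}\mu_V^\pm(\sigma)$, uniformly in $\sigma$. By symmetry and \eqref{mono}, we need only treat the plus measures and $\sigma=\ominus$.

Let $\Pi$ be the lexicographic past of the origin in $\Z^{d-1}\times\{0\}$, and put
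\[
q_r=\mu^+_{Q_r}\big(\sigma_0=-1\,\big|\,\sigma\equiv-1\text{ on }\Pi\cap Q_r\big).
\]
By FKG, $q_r$ increases to a limit $q>0$. Expand $\mu^+(\ominus)$ and $\mu^+_V(\ominus)$ as products of conditional probabilities, in lexicographic order. By FKG, every factor of the first product is at most $q$. In the second, the factor at $x$ is at least $q_r$ if $x+Q_r\subset V$. The other $O(rn^{d-2})$ factors are bounded below by a positive constant. Therefore
\[
\limsup_n\ n^{1-d}\log\frac{\mu^+(\ominus)}{\mu_V^+(\ominus)}\le\log\frac q{q_r},
\]
and we let $r\to\infty$.
\end{proof}

\begin{rmk}
For $d=2$, Theorem \ref{flat} concerns two shift-invariant probabilities on $\{-1,1\}^{\mathbb N}$, the symbolic space of \cite{FLL}. They are the projections studied by Schonmann \cite{Sc2}. Their relative entropy rate is exactly $2\tau_1$, and their pressure function has a corner at its minimum.
\end{rmk}

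\section{An Example}\label{Example}

Let $d=2$ and $W=(0,1)^2$. By Onsager's formula \cite{On}, $\tau_1=2\beta+\log\tanh\beta$. Since $W$ is convex, $I=\Per$ and $\St(W)=4\tau_1$. Chernoff's information is thus $2\tau_1$. The next result, with \eqref{risk} and Theorem B, proves \eqref{headline}.

\begin{prop}
$\Ba(W)=3\tau_1$.
\end{prop}

\begin{proof}
The two halves of the square give $\Ba(W)\le3\tau_1$.

For the converse it suffices to show that $\max\{\Per(E\cap W),\Per(E'\cap W)\}\ge3\tau_1$ for the polyhedra built in Lemma \ref{approx}, because intersection with $W$ does not increase $\Per$. There $\partial E$ is a level set of a piecewise affine function that contains no vertex of the triangulation. It is thus a disjoint union of closed polygonal curves. After a small translation it crosses $\partial W$ transversally at finitely many points, none of them a corner. These points are joined in pairs by arcs $\gamma_i\subset\partial E\cap\overline W$. Let $J_i$ be the shorter arc of $\partial W$ with the same ends as $\gamma_i$.

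Convexity and reflection symmetry give $\tau(v)\ge\tau_1\|v\|_\infty$. So the energy of $\gamma_i$ is at least $\tau_1$ times the $\ell^\infty$-distance between its ends. That distance is at least $|J_i|/2$, whether the ends lie on the same side, on adjacent sides or on opposite sides.

Along $\partial W$, the function $\one_E$ and the parity of $\sum_i\one_{J_i}$ jump at the same points. Hence $\one_E$ is constant on $\partial W\setminus\bigcup J_i$. Let $T$ be the smaller of the lengths of $E\cap\partial W$ and $E'\cap\partial W$. Then $T\le2$ and $T\le\sum_i|J_i|$. Of the sets $E\cap W$ and $E'\cap W$, the one with the longer part of $\partial W$ has energy at least
\[
\tau_1(4-T)+\frac{\tau_1}2\sum_i|J_i|\ge\tau_1\Big(4-\frac T2\Big)\ge3\tau_1 .\qedhere
\]
\end{proof}

The tests in \cite{FLL} compare a Birkhoff average with a threshold. In this example such tests are exponentially worse than the optimal ones.

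\begin{prop}
Let $f$ be a local function with $\mu^+(f)>\mu^-(f)$, and let $\bar f_n$ be the average of its translates supported in $\Lambda_n$. For any thresholds $u_n$, the tests with rejection regions $\{\bar f_n<u_n\}$ satisfy
\[
\max\{e_0,e_1\}\ge e^{-(2\sqrt2\,\tau_1+o(1))n}.
\]
\end{prop}

\begin{proof}
After an increasing affine change of $f$ and $u_n$, we may assume $\mu^\pm(f)=\pm m^*$. Replacing $f(\sigma)$ by $-f(-\sigma)$ exchanges the roles of the hypotheses. So it is enough to bound $\mu^+(\bar f_n<0)$ from below for every such $f$: this bounds $e_0$ when $u_n\ge0$, and the symmetric statement bounds $e_1$ when $u_n<0$.

Every translation invariant Gibbs measure is a mixture of $\mu^+$ and $\mu^-$ \cite{MM}, so $f-\sigma_0$ has mean zero under all of them. The empirical field of a Gibbs measure satisfies a large deviation principle of volume order, whose rate vanishes only at translation invariant Gibbs measures \cite{FOr}. Hence, if $\bar\sigma_n$ is the average spin in $\Lambda_n$ and $\delta>0$ is small, then for large $n$
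\[
\mu^+(\bar f_n<0)\ge\mu^+(\bar\sigma_n<-\delta)-e^{-c(\delta)n^2}.
\]
By FKG, $\mu^+(\bar\sigma_n<-\delta)\ge\mu^+_{Q_{2n}}(\bar\sigma_n<-\delta)$. Apply the lower bound in (F2) at $\chi_E$, where $E\subset W$ is a square of area $\frac12+\delta/m^*$. The mean of $\chi_E$ on $W$ is $-2\delta$, and $\Per(E)\to2\sqrt2\,\tau_1$ as $\delta\to0$.
\end{proof}

For the unit cube in dimension $d\ge3$, our theorems give $\St(W)=2d\tau_1$ and $d\tau_1<\Ba(W)\le(d+1)\tau_1$. We have not determined whether the flat cut through the middle is optimal there.

\end{document}
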